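\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=(\roman*)}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Exponential Law for the Maximal Marginal Degrees of Freedom\\
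and the Smallest Feasible Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression with an analytic kernel tolerates regularization
parameters $\lambda$ far below the customary $1/n$. This paper determines how
far. The answer is given by the maximal marginal degrees of freedom
$\N_\infty(\lambda)$, which so far have served in sufficient conditions for
matrix concentration. We prove an exact law in the range where concentration
fails: the empirical counterpart of $\N_\infty(\lambda)$ equals
$n\exp\big((1+o(1))\N_\infty(\lambda)/n\big)$. The law holds for Gaussian and
inverse multiquadric kernels, on smooth strongly convex domains of any
dimension $d$, and for all continuous positive densities. It leads to a sharp
phase transition at $\N_\infty(\lambda)=\frac{2}{d+1}\,n\ln n$. The risk tends
to zero below this value and to infinity above it, although the effective
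dimension there is only $n^{d/(d+1)+o(1)}$. The same law holds for polynomial
least squares.

The proof finds the mean of the exponent by moving the boundary of the domain
in a log-determinant. Its concentration follows from polynomial multipliers and
Talagrand's inequality.
\end{abstract}

\section{Introduction}

Kernel methods reduce nonlinear regression to linear algebra, and kernel ridge
regression (KRR) is their basic representative. Given $n$ observations, it
minimizes the mean squared residual plus $\lambda$ times the squared norm of a
reproducing kernel Hilbert space. Decreasing $\lambda$ reduces the bias but
lets more noise through. It is therefore natural to ask how small $\lambda$
may be.

The usual guarantees compare the integral operator $L_k$ of the kernel with its
empirical version $L_k^D$. This comparison is governed by the \emph{maximal
marginal degrees of freedom}
\[
\N_\infty(\lambda):=\sup_{x\in\X}\big\langle k_x,(\lambda+L_k)^{-1}k_x\big\rangle_k
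\]
(cf.\ \citet{Bach}, \citet{Rudi}). Here, $\X\subset\R^d$ is the design space
and $k_x=k(\cdot,x)$. The two operators are close, relative to $\lambda+L_k$,
once $n$ exceeds $\N_\infty(\lambda)$ by a logarithmic factor. \citet{Dommel}
proved that $\N_\infty(\lambda)\le C\ln^{2d}(1/\lambda)$ for analytic radial
kernels on the unit cube (see also \citet{DommelPichler}). It follows that the
comparison remains valid as long as $\ln(1/\lambda)=o(n^{1/(2d+1)})$.

This leaves open whether $\N_\infty$ belongs to the problem or only to the
proof. The widely used risk formulas that depend on the eigenvalues of $L_k$
alone suggest the latter (cf.\ \citet{Simon}, and \citet{Mallinar},
\citet{Medvedev} for the Gaussian kernel). They predict a vanishing variance
whenever the \emph{effective dimension} $\N(\lambda)=\tr L_k(\lambda+L_k)^{-1}$
is $o(n)$. For analytic kernels there is a wide range in which
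$\N(\lambda)\ll n\ll\N_\infty(\lambda)$, and the concentration bounds give no
information on it.

The closest earlier results concern polynomials of one variable.
\citet{Coppersmith} showed that the largest uniform norm of a polynomial of
degree $m$ bounded by one at $n$ equispaced points is $\exp(\Theta(m^2/n))$.
\citet{Rakhmanov} gave a precise pointwise analysis. \citet{Platte} and
\citet{Adcock} deduced from growth estimates of this kind that rapidly
convergent methods are unstable. For random points, \citet{Cohen} gave the
sufficient condition corresponding to $\N_\infty\lesssim n/\ln n$, and
\citet{Xu} proved its necessity up to logarithmic factors for Jacobi measures
on an interval. To our knowledge, the exact growth rate for random points and
the exact threshold for the variance were not known, even for polynomials on an
interval.

This paper determines both, for analytic kernels as well as for polynomials, on
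smooth strongly convex domains of any dimension. Let $\N_\infty^D(\lambda)$ be
defined like $\N_\infty(\lambda)$, with $L_k^D$ in place of $L_k$. We show that
\[
\N_\infty^D(\lambda)=n\exp\Big((1+o(1))\frac{\N_\infty(\lambda)}{n}\Big)
\]
in the whole range described above, up to logarithmic factors at its two ends.
We deduce that KRR passes from consistency to divergence at
\[
\N_\infty(\lambda)=\frac{2}{d+1}\,n\ln n .
\]
The kernel, the shape of the domain and the density enter these formulas only
through $\N_\infty$.

The starting point is the following relation. It holds at boundary points $x$
when the sample size is Poisson distributed with mean $n$:
\begin{equation}\label{eq:key}
\E\ln\Big(1+\tfrac1n\big\langle k_x,(\lambda+L_k^D)^{-1}k_x\big\rangle_k\Big)
=\frac{1+o(1)}{n}\big\langle k_x,(\lambda+L_k)^{-1}k_x\big\rangle_k .
\end{equation}
Its two sides are the rates at which an empirical and a population
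log-determinant grow when the boundary is pushed outwards. These determinants
stay close even when the operators do not. The idea has classical roots. For a
stationary process on a half-line, the two rates are given by the
Szeg\H{o}--Kolmogorov prediction formula (cf.\ \citet{Grenander}) and by the
theorem of \citet{Duncan}. The underlying chain rule is familiar from the
information gain of Gaussian processes (cf.\ \citet{Srinivas}). The main
remaining task is to turn the mean value \eqref{eq:key} into a bound that holds
at all points simultaneously, without losing a constant in the exponent.

\paragraph{Outline of the paper.}
Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} states the
exponential law, the threshold for the regularization and two applications.
Section~\ref{sec:4} discusses what remains open. All proofs are collected in
Section~\ref{sec:5}.

\section{Preliminaries and notation}\label{sec:2}

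We work with radial kernels $k(x,y)=\int e^{i\xi\cdot(x-y)}S(|\xi|)\,d\xi$ on
$\R^d$, where $S>0$ and $k(x,x)=1$. The reproducing kernel Hilbert space $\Hk$
consists of the real functions $f(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi$ for
which $\|f\|_k^2=\int|F(\xi)|^2/S(|\xi|)\,d\xi$ is finite. A finite measure
$\nu$ defines the trace class operator $L_\nu=\int k_x\otimes k_x\,\nu(dx)$ on
$\Hk$. For $s>0$, the \emph{leverage} of a point $x$ is
\begin{equation}\label{eq:lev}
\N_x(\nu,s):=\big\langle k_x,(s+L_\nu)^{-1}k_x\big\rangle_k
=\max_{f\ne0}\frac{f(x)^2}{\int f^2d\nu+s\|f\|_k^2}
\end{equation}
(cf.\ \citet{Pauwels} for the second form). It decreases in $\nu$ and in $s$,
it is at most $1/s$, and $\N_x(a\nu,as)=\N_x(\nu,s)/a$. We further set
$\N(\nu,s):=\int\N_x(\nu,s)\,\nu(dx)=\tr L_\nu(s+L_\nu)^{-1}$ and
\begin{equation}\label{eq:I}
I(\nu,s):=\ln\det(1+L_\nu/s)=\int_s^\infty\N(\nu,t)\,\frac{dt}{t}.
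\end{equation}

The points $x_1,x_2,\dots$ are drawn independently from a probability measure
$P$ with density $p$ on $\X$. We put $\eta_n:=\sum_{i\le n}\delta_{x_i}$,
$L_k:=L_P$ and $L_k^D:=L_{\eta_n}/n$. The measure $P$ is dropped from the
notation, so that $\N_\infty(\lambda)=\sup_{x\in\X}\N_x(\lambda)$. The
empirical quantities are
\[
u_x(\lambda):=\N_x(\eta_n,n\lambda)\qquad\text{and}\qquad
\N_\infty^D(\lambda):=n\sup_{x\in\X}u_x(\lambda).
\]
In Gaussian process terms, $u_x(\lambda)$ is the posterior variance at $x$
divided by the noise variance $n\lambda$.

The observations are $y_i=f_0(x_i)+\epsilon_i$. The errors are centered, have
variance $\sigma^2>0$, and are independent of each other and of the design. The
estimator $\hat f_\lambda$ minimizes
$\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_k^2$. Its \emph{risk}
\[
\mathcal E_n(\lambda):=\E\big(\|\hat f_\lambda-f_0\|_{L^2(P)}^2\,\big|\,x_1,\dots,x_n\big)
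\]
is the sum of the squared bias and the variance $\sigma^2V_n(\lambda)$, where
\[
V_n(\lambda):=\tfrac1n\tr\big(L_kL_k^D(\lambda+L_k^D)^{-2}\big).
\]
Note that $V_n$ decreases in $\lambda$. Finally, $\Pol_m$ is the space of
polynomials of total degree at most $m$, $\|f\|_A:=\sup_A|f|$, $|A|$ is the
Lebesgue measure of $A$, and $o_\Prob$ refers to convergence in probability.

\section{Main results}\label{sec:3}

The following two assumptions are in force throughout.

\begin{assumption}\label{asu:X}
The design space is $\X=\{\rho\le0\}$ for a strongly convex function
$\rho\in C^2(\R^d)$ with $\min\rho<0$. The density $p$ is continuous and
positive on $\X$.
\end{assumption}

\begin{assumption}\label{asu:k}
The kernel is of one of two types.
\begin{enumerate}
\item[(G)] It is Gaussian, $k(x,y)=e^{-\gamma|x-y|^2}$ with $\gamma>0$.
\item[(E)] $S$ is nonincreasing, and there are $b,c,C>0$ with
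$S(r)\le Ce^{-br}$ and $S(r+1)\ge cS(r)$ for all $r\ge1$.
\end{enumerate}
\end{assumption}

Assumption~\ref{asu:X} covers intervals, balls and all convex bodies with a
$C^2$ boundary of positive curvature. Type (E) contains the inverse
multiquadric (rational quadratic) kernels $(1+\gamma|x-y|^2)^{-\alpha}$ for all
$\alpha,\gamma>0$. For these, $S(r)$ is a multiple of
$r^{\alpha-d/2}K_{\alpha-d/2}(r/\sqrt\gamma)$, with $K$ the modified Bessel
function.

\begin{thm}[Exponential law]\label{thm:main}
Let $\lambda=\lambda_n>0$ satisfy
\begin{equation}\label{eq:regime}
\liminf_{n\to\infty}\frac{\N_\infty(\lambda)}{n\ln n}>0\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\N(\lambda)\ln^2n}{n}=0,
\end{equation}
and set $\Gamma:=\N_\infty(\lambda)/n$. Then
\begin{align}
\ln\frac{\N_\infty^D(\lambda)}{n}&=\Gamma+o_\Prob(\Gamma),\label{eq:law}\\
\ln V_n(\lambda)&=\max\Big\{-\frac{\ln n}{d+1},\ \Gamma-\frac{2\ln n}{d+1}\Big\}
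+o_\Prob(\Gamma).\label{eq:var}
\end{align}
\end{thm}

\begin{rem}
Lemma~\ref{lem:order} below shows that
$\N_\infty(\lambda)\asymp\N(\lambda)^{(d+1)/d}$. Hence \eqref{eq:regime} allows
every $\Gamma$ from a small multiple of $\ln n$ up to $n^{1/d}/\ln^5n$.
\end{rem}

The theorem settles the question of the smallest feasible regularization.

\begin{thm}[Sharp threshold]\label{thm:threshold}
Let $\lambda_n>0$ tend to zero.
\begin{enumerate}
\item If $\limsup\N_\infty(\lambda_n)/(n\ln n)<\frac2{d+1}$, then
$\mathcal E_n(\lambda_n)\to0$ in probability for every $f_0\in\Hk$.
\item If $\liminf\N_\infty(\lambda_n)/(n\ln n)>\frac2{d+1}$, then
$\mathcal E_n(\lambda_n)\to\infty$ in probability for every $f_0\in L^2(P)$.
\end{enumerate}
\end{thm}

\begin{rem}
Up to $o(\Gamma)$, the first term of the maximum in \eqref{eq:var} is
$\ln(\N(\lambda)/n)$. The eigenvalue formula of \citep{Simon} predicts
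$V_n(\lambda)\le\N(\lambda)/(n-\N(\lambda))$. There are thus two transitions
along $\N_\infty(\lambda)=\alpha n\ln n$. For $\alpha>\frac1{d+1}$ the
prediction is wrong by a power of $n$. For $\alpha>\frac2{d+1}$ the variance
diverges, while the prediction still tends to zero.
\end{rem}

For the Gaussian kernel on a ball, the threshold is explicit and does not
depend on the bandwidth.

\begin{prop}[Gaussian kernel]\label{prop:gauss}
Let $k$ be Gaussian, let $P$ be uniform on a ball, and set
\[
\Lambda_n:=\frac{\ln n}{d+1}\,\big(d!\,n\ln n\big)^{1/(d+1)}.
\]
Case (i) of Theorem~\ref{thm:threshold} applies if
$\limsup\ln(1/\lambda_n)/\Lambda_n<1$. Case (ii) applies if
$\liminf\ln(1/\lambda_n)/\Lambda_n>1$.
\end{prop}

On $[0,1]$, the sufficient condition of \citep{Dommel} is
$\ln(1/\lambda)=o(n^{1/3})$. The true limit is $\frac12\sqrt n\,\ln^{3/2}n$.

The second application is least squares regression in $\Pol_m$. The role of
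$\N_\infty$ is played by the quantity
$K(m):=\sup_{q\in\Pol_m}\|q\|_\X^2/\|q\|_{L^2(P)}^2$ of \citet{Cohen}.

\begin{prop}[Polynomial least squares]\label{prop:ls}
Let $m=m_n$ satisfy $\liminf K(m)/(n\ln n)>0$ and $m^d\ln^2n/n\to0$. Then
\[
\sup_{q\in\Pol_m}\frac{\|q\|_\X^2}{\sum_{i\le n}q(x_i)^2}
=\exp\Big((1+o_\Prob(1))\frac{K(m)}n\Big).
\]
Moreover, the variance of the least squares estimator, divided by $\sigma^2$,
satisfies \eqref{eq:var} with $\Gamma=K(m)/n$.
\end{prop}

This is a Coppersmith--Rivlin inequality for random points in any dimension,
with the exact constant in the exponent.

\section{Summary and future research}\label{sec:4}

For the kernels and domains considered here, the maximal marginal degrees of
freedom determine the behavior of KRR beyond the range of matrix concentration.
The ratio $\N_\infty(\lambda)/n$ is the exponent by which the variance is
amplified at the boundary, and it fixes the smallest feasible regularization.

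The proof slides one boundary point along a smooth boundary to another. It
therefore does not cover domains with corners, such as cubes of dimension
$d\ge2$, and the exact law for these remains open. Our statements concern the
risk conditional on the design. Its average over the design depends on rare
samples and may have a different threshold.

\section{Proofs}\label{sec:5}

We first collect facts on polynomials and transfer them to $\Hk$. The idea of
estimating leverages through polynomials is taken from \citep{Dommel}.
Section~\ref{sec:sweep} expresses boundary leverages through log-determinants,
and Section~\ref{sec:mean} deduces \eqref{eq:key}. Section~\ref{sec:upper}
proves the uniform upper bound. Section~\ref{sec:final} derives the lower bound
and the main results.

The letters $c,C$ denote positive constants that may change from line to line.
They may depend on $k$, $\rho$, $p$, on the lower limit in \eqref{eq:regime}
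and on accuracy parameters already fixed. They never depend on $n$, on
$\lambda$, or on the point or body under consideration. We parametrize the
regularization by an effective degree $M\ge3$ through
\[
\lambda(M):=M^{-M}\ \text{ for type (G)},\qquad
\lambda(M):=e^{-M}\ \text{ for type (E)}.
\]
We extend $p$ to a uniformly continuous function on $\R^d$ with the same
bounds. The measure with density $p\mathbf 1_A$ is denoted by $P_A$.

\subsection{Polynomials on convex bodies}

Call $A=\{\rho\le\psi\}$ a \emph{$\delta$-body} if $\psi\in C^2(\R^d)$, its
gradient and its Hessian are bounded by $\delta$. We fix a small $\delta_0$,
consider only $\delta\le\delta_0$, and call the $\delta_0$-bodies simply
\emph{bodies}. The functions $\rho-\psi$ are uniformly strongly convex, and
their gradients on $\partial A$ are bounded above and away from zero. Hence all
bodies are convex and satisfy $\B_0\subset A\subset\B$ for two fixed balls. By
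Taylor's formula, each boundary point has a tangent ball of fixed radius $r_0$
contained in $A$, and a tangent ball of fixed radius containing $A$.

For $z\in\partial A$ with outer unit normal $e_z$, the function
$\ell_z(y):=e_z\cdot(z-y)/\diam\B$ maps $A$ into $[0,1]$. The outer ball shows
that the caps $A(z,t):=\{y\in A:\ell_z(y)\le t\}$ satisfy
\begin{equation}\label{eq:cap}
|A(z,t)|\le Ct^{(d+1)/2}\qquad\text{and}\qquad\diam A(z,t)\le C\sqrt t .
\end{equation}

We use three classical facts on $q\in\Pol_m$ with $m\ge1$. The Markov
inequality (cf.\ \citet{Wilhelmsen}) and the Remez inequality of
\citet{Brudnyi} state that
\begin{align}
\|\nabla q\|_\X&\le Cm^2\|q\|_\X,\label{eq:markov}\\
\|q\|_H&\le(4d|H|/|E|)^m\|q\|_E\label{eq:remez}
\end{align}
for every compact convex $H$ and every $E\subset H$ of positive measure.
Moreover, the absolute values of the coefficients of $q$ sum to at most
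$C^m\|q\|_{L^2(\B_0)}$, as one sees from a Legendre expansion on a cube in
$\B_0$.

\begin{lem}\label{lem:poly}
Let $A$ be a body, $z\in A$, $m\ge1$ and $\omega:=\dist(z,\partial A)$.
\begin{enumerate}
\item There is a set $T\subset A$ with $|T|\ge cm^{-d}(m^{-1}+\sqrt\omega)$
such that $|q(y)-q(z)|\le\|q\|_A/8$ for all $y\in T$ and $q\in\Pol_m$. If
$z\in\partial A$, then $T\subset A(z,1/(4m^2))$.
\item Every $q\in\Pol_m$ satisfies
$q(z)^2\le Cm^d\min\{m,\omega^{-1/2}\}\int_Aq^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The point $z$ lies in a ball of radius $r_0$ inside $A$, at distance at least
$\min\{r_0,\omega\}$ from its boundary. It thus suffices to treat the unit
ball. Lift it to the sphere $\mathbb S^d$ by $\hat y=(y,\sqrt{1-|y|^2})$. The
Lebesgue measure lifts to $\hat y_{d+1}$ times the surface measure, and
$\hat z_{d+1}\ge\sqrt{1-|z|}$. By Bernstein's inequality on great circles, a
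polynomial of degree $m$ bounded by one on $\mathbb S^d$ is $m$-Lipschitz for
the geodesic distance. Let $T$ consist of all $y$ for which $\hat y$ is within
distance $1/(8m)$ of $\hat z$. If $|z|=1$, then $1-y\cdot z\le1/(128m^2)$ on
$T$. This gives (i).

Applying (i) at a maximizer of $|q|$ gives $q(z)^2\le Cm^{d+1}\int q^2$. Next,
apply the Lipschitz bound to the polynomial $q^2\hat y_{d+1}$. Its maximum is
then at most $Cm^d$ times its $L^1(\mathbb S^d)$-norm, which equals
$2\int q^2$. This proves (ii).
\end{proof}

As is customary for Christoffel functions (cf.\ \citet{Kroo}), we localize with
needle polynomials. For integers $a,r\ge1$, the formula
$Q_{a,r}(\sin^2\vartheta)=\big(\frac{\sin a\vartheta}{a\sin\vartheta}\big)^{2r}$
defines a polynomial of degree $r(a-1)$ with
\begin{equation}\label{eq:needle}
Q_{a,r}(0)=1\qquad\text{and}\qquad
0\le Q_{a,r}(t)\le\min\{1,(a^2t)^{-r}\}\quad\text{on }[0,1].
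\end{equation}

\subsection{Polynomials and the kernel}

For type (G), put $w(x):=e^{-\gamma|x|^2}$. The space $\Hk$ consists of the
series $f=w\sum_\alpha c_\alpha x^\alpha$ with
$\|f\|_k^2=\sum_\alpha c_\alpha^2\,\alpha!\,(2\gamma)^{-|\alpha|}<\infty$
(cf.\ \citet{Steinwart}). Let $f_m\in w\Pol_m$ be the truncation to
$|\alpha|\le m$. The Cauchy--Schwarz inequality and the coefficient bound give
\begin{equation}\label{eq:gauss}
\|f-f_m\|_\B^2\le C^m\lambda(m)\|f\|_k^2,\qquad
\lambda(m)\|h\|_k^2\le C^m\|h\|_{L^2(\B_0)}^2\quad(h\in w\Pol_m).
\end{equation}
The factors $C^m$ will be harmless. Indeed, for type (G) and fixed $a'>a>0$,
the ratio $\lambda(a'M)/\lambda(aM)$ decays faster than any exponential in $M$.

\begin{lem}\label{lem:kernel}
For both types of kernels, the following holds for all large $M$.
\begin{enumerate}
\item For every $f\in\Hk$ there is $q\in\Pol_{C_1M}$ with
$\|f-q\|_\B\le e^{-M}\lambda(M)^{1/2}\|f\|_k$. Here, $C_1\ge1$ is a constant.
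\item For each fixed $\beta\in(0,1]$ there is $\theta\in(0,1)$, independent of
$M$, with the following property. Let $A$ be a body. Let $f\in\Hk$ and
$g\in\Pol_{\theta M}$ satisfy $\|f\|_A\le1$, $\lambda(M)\|f\|_k^2\le1$ and
$\|g\|_A\le1$. Then some $h\in\Hk$ satisfies
\[
\|h-fg\|_A\le e^{-\theta M}\qquad\text{and}\qquad
\lambda((1+\beta)M)\,\|h\|_k^2\le e^{-\theta M}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Type (G).} The directional derivatives of $f$ of order $m$ are bounded by
\[
\|f\|_k\Big(\int|\xi|^{2m}S(|\xi|)\,d\xi\Big)^{1/2}\le C^mm^{m/2}\|f\|_k .
\]
Taylor's formula with $m=\lceil2M\rceil$ gives (i). For (ii), take
$\theta=\beta/3$ and $h=f_{(1+\theta)M}\,g\in w\Pol_{(1+2\theta)M}$, and apply
the two bounds in \eqref{eq:gauss}.

\emph{Type (E).} Every $f\in\Hk$ extends holomorphically to
$|\operatorname{Im}z|<b/4$ and is bounded there by $C\|f\|_k$. Its Chebyshev
expansion on a cube containing $\B$, truncated at total degree $m$, thus has
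error at most $Ce^{-cm}\|f\|_k$. This gives (i).

For (ii), Assumption~\ref{asu:k} provides $b'>0$ such that
\begin{equation}\label{eq:shift}
S(|\xi+\xi'|)\ge ce^{-b'|\xi'|}\min\{S(|\xi|),S(1)\}\qquad\text{for all }\xi,\xi'.
\end{equation}
Let $m=\theta M$, let $\B'$ be the $2$-neighborhood of $\B$, and define the
entire function
\[
\chi(z):=(m/\pi)^{d/2}\int_{\B'}e^{-m(z-v)\cdot(z-v)}dv .
\]
We have $|1-\chi|\le e^{-m}$ on $\B$, so $h:=fg\chi$ satisfies the first claim.
Further, $|g(z)|\le C^m(1+|z|)^m$ and
$|\chi(x+iy)|\le Cm^{d/2}e^{m|y|^2-m\dist(x,\B')^2}$. Hence
$\int|(g\chi)(x+iy)|\,dx\le e^{Cm}$ for $|y|\le b'$. Shifting the contour
shows that $g\chi$ has a Fourier density $\Psi$ with
$|\Psi(\xi)|\le e^{Cm-b'|\xi|}$.

The Fourier density of $h$ is $F*\Psi$. We split $F$ into its parts on
$|\xi|\ge1$ and $|\xi|<1$. Minkowski's inequality and \eqref{eq:shift} yield
\[
\|h\|_k\le C\|f\|_k\big\|\Psi e^{b'|\cdot|/2}\big\|_{L^1}
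+C\|F\|_{L^1}\big\|\Psi e^{b'|\cdot|/2}\big\|_{L^2}\le e^{C'\theta M}\|f\|_k,
\]
as $\|F\|_{L^1}\le\|f\|_k$. The constant $C'$ does not depend on $\theta$, so
we may take $\theta=\beta/(2C'+1)$.
\end{proof}

\begin{lem}[Orders of magnitude]\label{lem:order}
Let $M$ be large, $\lambda=\lambda(M)$, and let $A,A'$ be bodies.
\begin{enumerate}
\item For $y\in A$ we have
$cM^d\le\N_y(P_A,\lambda)\le CM^d\min\{M,\dist(y,\partial A)^{-1/2}\}$. For
$y\in\partial A$ we have $\N_y(P_A,\lambda)\ge cM^{d+1}$. In particular,
\[
\N(P_A,\lambda)\asymp M^d,\qquad\N_\infty(\lambda)\asymp M^{d+1},\qquad
\int\N_y(P_A,\lambda)^2P_A(dy)\le CM^{2d}\ln M .
\]
\item $|\N(P_A,\lambda)-\N(P_{A'},\lambda)|\le CM^{d+1}/\ln(1/\lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
The upper bound in (i) follows from \eqref{eq:lev} and
Lemmas~\ref{lem:poly}(ii) and~\ref{lem:kernel}(i). For the lower bounds, apply
Lemma~\ref{lem:kernel}(ii) with $M/2$ in place of $M$, $\beta=1$ and $f=k_y$.
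With $a=\lfloor cM\rfloor$, take $g=Q_{a,d+1}(|\cdot-y|^2/(\diam\B)^2)$ in the
first case and $g=Q_{a,d+1}\circ\ell_y$ in the second. By \eqref{eq:needle} and
\eqref{eq:cap}, the integral $\int_Ag^2$ is at most $CM^{-d}$ and $CM^{-d-1}$,
respectively. As $h(y)\ge1/2$, it remains to insert $h$ in \eqref{eq:lev}.

For type (E), assertion (ii) is contained in (i). For type (G), let
$\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $L_{P_A}$ and
$d_m:=\dim\Pol_m$. The min-max principle and \eqref{eq:gauss} give
$\mu_{d_m}\ge C^{-m}\lambda(m)$ and $\mu_{d_m+1}\le C^m\lambda(m)$. Summing the
latter bound, we get $\sum_{j>d_m}\mu_j\le C^m\lambda(m)$ with a larger $C$.
Take $m_-=\lfloor M-C'M/\ln M\rfloor$ and $m_+=\lceil M+C'M/\ln M\rceil$. Both
$\lambda/\lambda(m_-)$ and $\lambda(m_+)/\lambda$ are at most $e^{-C'M}$. For
large $C'$ it follows that $d_{m_-}-1\le\N(P_A,\lambda)\le d_{m_+}+1$ for every
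body. Finally, $d_{m_+}-d_{m_-}\le CM^d/\ln M$.
\end{proof}

\subsection{Moving the boundary}\label{sec:sweep}

Let $\eta[\nu]$ be a Poisson process with intensity measure $\nu$, and set
\[
\zeta_y(\nu,s):=\E\ln\big(1+\N_y(\eta[\nu],s)\big).
\]
This quantity decreases in $\nu$. We call a pair $(A,y)$ \emph{$\delta$-close}
to $x\in\partial\X$ if $A$ is a $\delta$-body, $y\in\partial A$ and
$|y-x|\le\delta$. One example is $(\X,x)$. Another is $(A_y,y)$ with
\[
A_y:=\{\rho\le\rho(y)\},
\]
provided that $|y-x|\le c\delta$.

\begin{lem}[Comparison of boundary points]\label{lem:compare}
For every $\eps\in(0,1)$ there is $\delta>0$ with the following property. If
$(A,y)$ and $(A',y')$ are $\delta$-close to the same point, then, for all
$s,\tau>0$,
\[
\N_{y'}(P_{A'},s)\le(1+\eps)\N_y(P_A,s),\qquad
\zeta_{y'}\big((1+\eps)\tau P_{A'},s\big)\le\zeta_y(\tau P_A,s)+\eps .
\]
\end{lem}

\begin{proof}
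Define $a\in(0,1)$ by $a^{-3d}=1+\eps$. Let $\rho_1$ and $\rho_2$ be the
functions $\rho-\psi$ belonging to $A$ and $A'$. Choose a rotation $\Theta$ and
$\kappa>0$ such that $F_1(v):=\rho_1(y+v)$ and
$F_2(v):=\kappa\rho_2(y'+\Theta v)$ have the same gradient at $0$. This is
possible with $\|\Theta-1\|+|\kappa-1|\le C\delta$. Both functions vanish at
$0$. For $|v|\le\diam\B$, their Hessians differ by at most some
$\omega(\delta)$, which tends to zero with $\delta$. For $y+v\in A$ and small
$\delta$, strong convexity therefore gives
\[
F_2(av)\le F_1(av)+\omega(\delta)|v|^2
\le aF_1(v)+\big(\omega(\delta)-ca(1-a)\big)|v|^2\le0 .
\]
The similarity $\Phi(y+v):=y'+a\Theta v$ thus maps $A$ into $A'$ and $y$ to
$y'$.

We may replace $a$ by any number closer to one, at the price of a smaller
$\delta$. Then $\Phi$ is uniformly close to the identity on $\B$. By the
uniform continuity of $p$, we can therefore arrange that
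$\Phi_*P_A\le(1+\eps)^{2/3}P_{A'}$ and $a^{-d}\le(1+\eps)^{1/3}$.

Since $S$ is nonincreasing,
$\|f\circ\Phi\|_k^2=a^{-d}\int|F(\xi)|^2/S(a|\xi|)\,d\xi\le a^{-d}\|f\|_k^2$.
By \eqref{eq:lev}, it follows that
$\N_{y'}(\Phi_*\nu,s)\le a^{-d}\N_y(\nu,s)$ for every $\nu$. The choice
$\nu=P_A$ gives the first claim. The choice $\nu=\eta[\tau P_A]$ gives the
second, because $\Phi_*\nu$ is then Poisson with intensity $\tau\Phi_*P_A$.
\end{proof}

We now push the boundary outwards near a point $x\in\partial\X$. Let
$\psi(y)=c\delta^3\chi((y-x)/\delta)$, where $\chi$ is a fixed smooth function
that is positive on the open unit ball and zero elsewhere. For small $c$, the
sets $\X_t:=\{\rho\le t\psi\}$ with $t\in[0,1]$ are increasing $\delta$-bodies.
The swept set $W:=\X_1\setminus\X$ satisfies $\int_Wp\ge c(\delta)>0$,
uniformly in $x$. For $y\in W$, put $t(y):=\rho(y)/\psi(y)$. The pair
$(\X_{t(y)},y)$ is $\delta$-close to $x$.

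\begin{lem}\label{lem:sweep}
For all $s,\tau>0$,
\begin{align}
I(P_{\X_1},s)-I(P,s)&=\int_W\N_y(P_{\X_{t(y)}},s)\,p(y)\,dy,\label{eq:sweep1}\\
\E I(\eta[\tau P_{\X_1}],s)-\E I(\eta[\tau P],s)
&=\tau\int_W\zeta_y(\tau P_{\X_{t(y)}},s)\,p(y)\,dy.\label{eq:sweep2}
\end{align}
\end{lem}

\begin{proof}
The level sets of $t(\cdot)$ lie in boundaries of convex bodies and are null
sets. Hence $L_{P_{\X_t}}$ is continuous in $t$. For $\nu\le\nu'$,
differentiating $I$ along the segment between the two measures gives
\[
\int\N_y(\nu',s)\,d(\nu'-\nu)\le I(\nu',s)-I(\nu,s)\le\int\N_y(\nu,s)\,d(\nu'-\nu).
\]
Summing over finer and finer partitions of $[0,1]$ proves \eqref{eq:sweep1}.

For \eqref{eq:sweep2}, add the Poisson points in $W$ one by one, in the order
of the almost surely distinct values $t(y)$. Each contributes
$I(\nu+\delta_y,s)-I(\nu,s)=\ln(1+\N_y(\nu,s))$, where $\nu$ consists of the
other points in $\X_{t(y)}$. The claim follows from the Mecke formula
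$\E\sum_{y\in\eta}H(y,\eta-\delta_y)=\int\E H(y,\eta)\,\mu(dy)$ for
$\eta=\eta[\mu]$ and $H\ge0$ (cf.\ \citet[Theorem~4.1]{Last}).
\end{proof}

\begin{lem}[Regularity of $\N_\infty$]\label{lem:regular}
\leavevmode
\begin{enumerate}
\item $\max_{x\in\partial\X}\N_x(\lambda)=(1+o(1))\N_\infty(\lambda)$ as
$\lambda\to0$.
\item For every $\eps>0$ there is $\beta\in(0,1]$ such that
$\N_\infty(\lambda((1+\beta)M))\le(1+\eps)\N_\infty(\lambda(M))$ for all large
$M$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\eps\in(0,1)$, take $\delta$ from Lemma~\ref{lem:compare} and let
$\lambda=\lambda(M)$. If $y\in\X$ is within $c\delta$ of some $x\in\partial\X$,
then $\N_y(\lambda)\le\N_y(P_{A_y},\lambda)\le(1+\eps)\N_x(\lambda)$. All other
points have $\N_y(\lambda)\le CM^d=o(\N_\infty(\lambda))$. This proves (i).

Let $\Delta(s)$ be the left-hand side of \eqref{eq:sweep1}. By
Lemma~\ref{lem:compare}, the numbers $\Delta(s)/\int_Wp$ and $\N_x(s)$ differ
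by a factor of at most $1+\eps$. We have
$|\frac{d}{dM}\ln\lambda(M)|\le\frac2M\ln(1/\lambda(M))$. Hence \eqref{eq:I}
and Lemma~\ref{lem:order}(ii) give
$\Delta(\lambda')-\Delta(\lambda)\le C\beta M^{d+1}$ for
$\lambda'=\lambda((1+\beta)M)$, with $C$ independent of $\beta$. Therefore
\[
\N_x(\lambda')\le(1+\eps)^2\N_x(\lambda)+C\beta M^{d+1}/c(\delta).
\]
Since $\N_x(\lambda)\ge cM^{d+1}$, choosing $\beta$ small and using (i)
proves (ii).
\end{proof}

\subsection{The mean of the exponent}\label{sec:mean}

Let $\eta$ be a Poisson process or an independent sample, with mean measure
$\nu$. For $s>0$, put $\phi_y:=(s+L_\nu)^{-1/2}k_y$, $R:=s(s+L_\nu)^{-1}$ and
\begin{equation}\label{eq:B}
B:=R+\int\phi_y\otimes\phi_y\,\eta(dy)
=(s+L_\nu)^{-1/2}(s+L_\eta)(s+L_\nu)^{-1/2}.
\end{equation}

\begin{lem}\label{lem:second}
With $J(\nu,s):=\int\N_y(\nu,s)^2\,\nu(dy)$, we have
\[
\E B=1,\qquad\E\tr(1-B)^2\le J(\nu,s),\qquad
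0\le\N(\nu,s)-\E\N(\eta,s)\le J(\nu,s).
\]
\end{lem}

\begin{proof}
The first two claims are the formulas for the mean and the variance of a sum of
Hilbert--Schmidt operators, as $\|\phi_y\|_k^2=\N_y(\nu,s)$. Moreover,
\[
\N(\nu,s)-\N(\eta,s)=\tr R(B^{-1}-1)=\tr R(1-B)+\tr R(1-B)^2B^{-1}.
\]
The first term has mean zero. The second lies between $0$ and $\tr(1-B)^2$,
because $0\le R\le B$.
\end{proof}

From now on we assume \eqref{eq:regime} and write $\lambda=\lambda(M)$. Since
$\N_\infty(\lambda)\le1/\lambda$, we have $M\to\infty$. By
Lemma~\ref{lem:order}, condition \eqref{eq:regime} means that
$M^{d+1}\ge cn\ln n$ and $M^d\ln^2n=o(n)$. It is thus preserved when $M$ is
multiplied by a constant, and it implies
\begin{equation}\label{eq:scales}
\Gamma\asymp\frac{M^{d+1}}n,\qquad\ln M\le\ln n\le C\Gamma,\qquad\Gamma=o(M),
\qquad\ln M=\frac{\ln n}{d+1}+o(\Gamma).
\end{equation}
For every body $A$ and every $\tau\in[n/4,4n]$, Lemma~\ref{lem:order} also gives
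\begin{equation}\label{eq:J}
J(\tau P_A,n\lambda)\le CM^{2d}\ln(M)/n .
\end{equation}

\begin{prop}[Mean of the exponent]\label{prop:mean}
For every $\eps>0$ there is $\delta>0$ such that the following holds for large
$n$. If $\tau\in[n/2,2n]$ and $(A,y)$ is $\delta$-close to $x$, then
\[
\big|\tau\,\zeta_y(\tau P_A,n\lambda)-\N_x(\lambda)\big|\le\eps\,\N_x(\lambda).
\]
\end{prop}

\begin{proof}
Let first $A$ be any body, $\tau\in[n/4,4n]$ and $\nu=\tau P_A$. The function
$J(\nu,s)$ decreases in $s$ and is at most $Cn/s^2$. Split the integral
\eqref{eq:I} at $n$. Lemma~\ref{lem:second} and \eqref{eq:J} give
\[
0\le I(\nu,n\lambda)-\E I(\eta[\nu],n\lambda)
\le\frac{CM^{2d}\ln M}{n}\ln\frac1\lambda+C=o(M^{d+1}),
\]
where we used $\ln(1/\lambda)\le M\ln M$. By \eqref{eq:I} we also have
$I(\nu,n\lambda)=I(P_A,n\lambda/\tau)=I(P_A,\lambda)+O(M^d)$. Hence the
left-hand sides of \eqref{eq:sweep1} at $s=\lambda$ and of \eqref{eq:sweep2} at
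$s=n\lambda$ differ by $o(M^{d+1})$.

Let $\eps<1$ and take $\delta$ from Lemma~\ref{lem:compare}. Let
$\bar\zeta(\tau)$ be the average of $\zeta_{y'}(\tau P_{\X_{t(y')}},n\lambda)$
over $y'\in W$ with weight $p$. We have just shown that, up to $o(M^{d+1})$,
the number $\tau\bar\zeta(\tau)$ lies between $(1+\eps)^{-1}\N_x(\lambda)$ and
$(1+\eps)\N_x(\lambda)$. For $\tau$ and $(A,y)$ as in the statement,
Lemma~\ref{lem:compare} yields
\[
\bar\zeta\big((1+\eps)\tau\big)-\eps\le\zeta_y(\tau P_A,n\lambda)
\le\bar\zeta\big(\tau/(1+\eps)\big)+\eps .
\]
Now $\tau=o(M^{d+1})$ and $\N_x(\lambda)\ge cM^{d+1}$. The assertion follows
after renaming $\eps$.
\end{proof}

\subsection{Concentration of the exponent}\label{sec:upper}

Proposition~\ref{prop:mean} bounds the exponent at a single point, and only
with a small fixed probability. We show next that about $\Gamma^d$ sample
points are relevant for it, and that no small part of them is decisive.

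\begin{prop}[Uniform upper bound]\label{prop:upper}
For every $\eps\in(0,1)$, the probability that
$\sup_{x\in\X}u_x(\lambda)\le e^{(1+\eps)\Gamma}$ tends to one.
\end{prop}

We use the convex distance inequality of \citet[Section~4.1]{Talagrand}. For a
product probability on $\X^n$, a measurable set $\mathcal B$ and $t>0$, it
states that
\begin{equation}\label{eq:talagrand}
\Prob(\mathcal B)\,\Prob\big(d_T(\cdot,\mathcal B)\ge t\big)\le e^{-t^2/4},\qquad
d_T(\mathbf x',\mathcal B):=\sup_{\|\alpha\|_2\le1}\ \inf_{\mathbf x\in\mathcal B}\
\sum_{i:\,x_i\ne x_i'}\alpha_i .
\end{equation}
Poisson processes are realized as $\eta[\tau P]=\eta_N$, where $N$ is an
independent Poisson variable with mean $\tau$. If $\tau/n$ is a constant below
one, then $\eta_N\le\eta_n$ with probability tending to one. If it is a
constant above one, the reverse inequality holds with probability tending to one.

\begin{proof}
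By Lemma~\ref{lem:regular}, choose $\beta$ such that
$\lambda':=\lambda((1+\beta)M)$ satisfies
$\N_\infty(\lambda')\le(1+\eps/8)\N_\infty(\lambda)$. Let $\theta$ be the
corresponding constant of Lemma~\ref{lem:kernel}(ii). Throughout, $n$ is large.

\emph{Step 1: reduction to a net.} Let $\mathcal Z$ be a maximal
$cM^{-2}$-separated subset of $\X$. It has at most $CM^{2d}\le n^2$ points. For
$z\in\mathcal Z$, let $\mathcal B_z\subset\X^n$ be the set of samples for which
some $f\in\Hk$ satisfies
\begin{equation}\label{eq:bad}
\|f\|_\X\le1,\qquad f(z)\ge\tfrac34,\qquad
\sum_{i\le n}f(x_i)^2+n\lambda\|f\|_k^2\le e^{-(1+\eps)\Gamma}.
\end{equation}
By Lemma~\ref{lem:kernel}(i), a function with the last property is within
$e^{-M}$ of $\Pol_{C_1M}$ on $\B$. Suppose that
$u_x(\lambda)>e^{(1+\eps)\Gamma}$ for some $x\in\X$. Scale the maximizer in
\eqref{eq:lev} so that $\max_\X f=\|f\|_\X=1$. For small $c$, inequality
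\eqref{eq:markov} shows that \eqref{eq:bad} holds for some $z$. It therefore
suffices to prove that $\sum_z\Prob(\mathcal B_z)\to0$.

We record one consequence of \eqref{eq:bad}. Let $A$ be a body with
$z\in A\subset\X$, and let $T$ be the set of Lemma~\ref{lem:poly}(i) for
$m=C_1M$. Then $f\ge1/2$ on $T$.

\emph{Step 2: interior points.} Let $\omega_n:=(C_2M^d\ln(n)/n)^2$, which tends
to zero. Suppose that $\dist(z,\partial\X)\ge\omega_n$ and take $A=\X$. Then
$|T|\ge cC_2\ln(n)/n$, and a sample in $\mathcal B_z$ has no point in $T$. For
large $C_2$ this gives $\Prob(\mathcal B_z)\le n^{-3}$. These points contribute
at most $1/n$ to the sum.

\emph{Step 3: good samples.} From now on let $\dist(z,\partial\X)<\omega_n$ and
$A:=A_z$. Then $z\in\partial A$ and $|T|\ge cM^{-d-1}$. Put
\[
r:=\lceil4\Gamma+\ln n\rceil,\qquad a:=\lfloor\theta M/(2r)\rfloor,\qquad
t_0:=e/a^2,\qquad U:=A(z,t_0).
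\]
By \eqref{eq:scales} we have $t_0\asymp\Gamma^2/M^2$. Hence $T\subset U$, and
\eqref{eq:cap} gives $nP(U)\le C\Gamma^d$. For a sample $\mathbf x'$, let
$\eta'$ be the counting measure of its points in $A$, and define
\[
E(\mathbf x'):=\big\{y\in T:\ \ln\big(1+\N_y(\eta',n\lambda')\big)\le(1+\eps/2)\Gamma\big\}.
\]
Call $\mathbf x'$ \emph{good} if $|E(\mathbf x')|\ge\eps|T|/16$ and at most
$C_3\Gamma^d$ of its points lie in $U$.

Every $y\in T$ satisfies $A_y\subset A$ and
$\dist(y,\partial\X)\le\omega_n+C/M$. Apply Proposition~\ref{prop:mean} at
$\lambda'$ with $\tau=n/(1+\eps/16)$. It gives
$\zeta_y(\tau P_{A_y},n\lambda')\le(1+\eps/4)\Gamma$. By Markov's inequality
and the coupling above,
\[
\Prob\big(y\in E(\mathbf x')\big)\ge1-\frac{1+\eps/4}{1+\eps/2}-o(1)\ge\frac\eps8 .
\]
Integrating over $T$ shows that $|E(\mathbf x')|\ge\eps|T|/16$ has probability
at least $\eps/16$. For large $C_3$, a sample is thus good with probability at
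least $\eps/32$.

\emph{Step 4: good samples are far from $\mathcal B_z$.} Let
$j:=\lfloor\Gamma/\ln^2\Gamma\rfloor$. Let $\mathbf x'$ be good and
$\mathbf x\in\mathcal B_z$, with $f$ as in \eqref{eq:bad}. We claim that at
least $\dim\Pol_j$ indices $i$ satisfy $x_i'\in U$ and $x_i'\ne x_i$.

Suppose not. Then some nonzero $q\in\Pol_j$ vanishes at all these points
$x_i'$. Normalize it by $\|q\|_E=1$, where $E=E(\mathbf x')$, and choose
$y\in E$ with $|q(y)|\ge1/2$. For $t\ge t_0$, the bounds \eqref{eq:remez} and
\eqref{eq:cap} give
\[
\|q\|_{A(z,t)}\le\big(C(M^2t)^{(d+1)/2}\big)^j\le G\,(t/t_0)^{j(d+1)/2},
\qquad G:=(C\Gamma^{d+1})^j=e^{o(\Gamma)}.
\]
Consider $g:=q\cdot(Q_{a,r}\circ\ell_z)/G$, whose degree is at most
$j+ar\le\theta M$. By \eqref{eq:needle} we have
$Q_{a,r}(t)\le e^{-r}(t_0/t)^r$, and $r\ge j(d+1)/2$. Consequently,
\[
|g|\le1\ \text{ on }A\qquad\text{and}\qquad|g|\le e^{-r}\ \text{ on }A\setminus U .
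\]
The univariate Markov inequality gives $|Q_{a,r}'|\le2M^2$ on $[0,1]$, and
$\ell_z(y)\le1/(4M^2)$. Hence $|g(y)|\ge1/(4G)$.

Let $h$ be the function that Lemma~\ref{lem:kernel}(ii) associates with $fg$.
Since $f(y)\ge1/2$, we have $|h(y)|\ge1/(16G)$. Each point $x_i'\in A$ equals
$x_i$, or is a zero of $g$, or lies outside $U$. Therefore
\[
\int h^2d\eta'+n\lambda'\|h\|_k^2
\le2\sum_{i\le n}f(x_i)^2+2ne^{-2r}+3ne^{-\theta M}\le3e^{-(1+\eps)\Gamma}.
\]
By \eqref{eq:lev}, it follows that
$\N_y(\eta',n\lambda')\ge e^{(1+\eps)\Gamma}/(768G^2)>e^{(1+\eps/2)\Gamma}$.
This contradicts $y\in E$ and proves the claim.

\emph{Step 5: conclusion.} For a good sample, choose
$\alpha_i=(C_3\Gamma^d)^{-1/2}\mathbf 1_U(x_i')$. Step~4 shows that
$d_T(\mathbf x',\mathcal B_z)\ge cj^d\Gamma^{-d/2}$. By \eqref{eq:talagrand},
\[
\Prob(\mathcal B_z)\le\frac{32}\eps\exp\big(-c\,\Gamma^d/\ln^{4d}\Gamma\big).
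\]
For $d\ge2$ this is at most $n^{-3}$, because $\Gamma\ge c\ln n$. For $d=1$,
only $C(1+M^2\omega_n)\le C\Gamma^4$ points of the net are within $\omega_n$ of
the boundary. In both cases the sum tends to zero.
\end{proof}

\subsection{Proof of the main results}\label{sec:final}

The variance is accessible through the average
\[
\bar u(\lambda):=\int u_x(\lambda)\,P(dx)=\tfrac1n\tr L_k(\lambda+L_k^D)^{-1}.
\]

\begin{prop}\label{prop:ubar}
Under \eqref{eq:regime}, the law \eqref{eq:law} holds, and
\begin{equation}\label{eq:ubar}
\ln\bar u(\lambda)=\max\{-\ln M,\ \Gamma-2\ln M\}+o_\Prob(\Gamma).
\end{equation}
\end{prop}

\begin{proof}
\emph{Lower bound at the boundary.} Fix $0<\kappa<\eps<1/3$. By
Lemmas~\ref{lem:regular}(i) and~\ref{lem:compare}, we have
$\N_x(\lambda)\ge(1-\kappa)\N_\infty(\lambda)$ on a set
$\Sigma\subset\partial\X$ of surface measure at least $c(\kappa)$. For $d=1$
this is the counting measure. Let $\tau=(1+\kappa)n$ and
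$Z_x:=\ln(1+\N_x(\eta[\tau P],n\lambda))$. Proposition~\ref{prop:mean} gives
$\E Z_x\ge(1-3\kappa)\Gamma$ on $\Sigma$.

The process $\eta[\tau P]$ is a sum of two independent copies of
$\eta[\tau P/2]$. The variable $Z_x$ is bounded by the corresponding variable
of either copy. Hence $\E Z_x^2\le\zeta_x(\tau P/2,n\lambda)^2\le9\Gamma^2$.
Proposition~\ref{prop:upper} and the coupling show that
$\Prob(Z_x>(1+\kappa)\Gamma)\to0$, uniformly in $x$. The Cauchy--Schwarz
inequality now gives $\E(Z_x-\Gamma)_+\le2\kappa\Gamma$ for large $n$, and thus
$\E(\Gamma-Z_x)_+\le5\kappa\Gamma$ on $\Sigma$. We apply Markov's inequality
twice and use the coupling again. With probability at least
$1-10\kappa/\eps-o(1)$,
\[
1+u_x(\lambda)\ge e^{(1-\eps)\Gamma}\ \text{ on half of }\Sigma,\qquad
\sup_{x\in\X}u_x(\lambda)\le e^{(1+\eps)\Gamma}.
\]
As $\kappa$ is arbitrary, this proves \eqref{eq:law}.

On the same event, let $x$ belong to this half of $\Sigma$. Let $f$ be the
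maximizer in \eqref{eq:lev} for $u_x(\lambda)$, with the denominator equal to
one. Then $f(y)^2\le u_y(\lambda)$ for all $y$, with equality at $x$. By
Lemma~\ref{lem:kernel}(i) and \eqref{eq:markov},
\[
|f(y)-f(x)|\le CM^2e^{(1+\eps)\Gamma/2}|y-x|+1\qquad(y\in\X).
\]
Hence $u_y(\lambda)\ge ce^{(1-\eps)\Gamma}$ whenever
$|y-x|\le cM^{-2}e^{-\eps\Gamma}$. The segments of this length from the points
$x$ towards the center of $\B_0$ fill a volume of at least
$c(\kappa)M^{-2}e^{-\eps\Gamma}$. It follows that
$\bar u(\lambda)\ge M^{-2}e^{(1-3\eps)\Gamma}$ with probability tending to one.

\emph{Lower bound in the bulk.} Use \eqref{eq:B} with $\eta=\eta_n$, $\nu=nP$
and $s=n\lambda$. Then $n\bar u(\lambda)=\tr(1-R)B^{-1}$ and
$\tr(1-R)=\N(\lambda)$. The Cauchy--Schwarz inequality gives
$\N(\lambda)^2\le n\bar u(\lambda)\cdot\tr(1-R)B$, and the last trace has mean
$\N(\lambda)$. Thus $\bar u(\lambda)\ge\N(\lambda)/(n\Gamma)\ge c/M$ with
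probability at least $1-1/\Gamma$.

\emph{Upper bound.} Put $v_x:=u_x/(1+u_x)$, so that $u_x=v_x+(1+u_x)v_x^2$. We
use the leave-one-out device familiar from least squares (cf.\
\citet{Mourtada}). Let $h_i:=\N_{x_i}(\eta_{n+1},n\lambda)\le1$. The
Sherman--Morrison formula gives $h_{n+1}=v_{x_{n+1}}$. By exchangeability,
\[
\E\int v_x^{\,l}\,P(dx)=\frac1{n+1}\E\sum_{i\le n+1}h_i^l\qquad(l=1,2).
\]
Now use \eqref{eq:B} with $\eta=\eta_{n+1}$, $\nu=(n+1)P$ and $s=n\lambda$.
Lemma~\ref{lem:second} gives $\E\sum_ih_i\le\N(\nu,s)\le CM^d$. Let $\Pi$ be
the spectral projection of $B$ onto $[0,1/2)$, and put
$b_i:=\langle\phi_{x_i},B^{-1}\Pi\phi_{x_i}\rangle_k\le h_i$. Then
\[
h_i\le2\N_{x_i}(\nu,s)+b_i\qquad\text{and}\qquad
\sum_ib_i=\tr B^{-1}\Pi(B-R)\le\tr\Pi\le4\tr(1-B)^2 .
\]
Since $b_i^2\le b_i$, it follows that $\E\sum_ih_i^2\le16J(\nu,s)$. With
\eqref{eq:scales} and \eqref{eq:J}, we obtain
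\[
\E\int v_x\,P(dx)\le C\Gamma/M\qquad\text{and}\qquad
\E\int v_x^2\,P(dx)\le C\Gamma^3/M^2 .
\]
Markov's inequality and Proposition~\ref{prop:upper} give the upper bound in
\eqref{eq:ubar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show \eqref{eq:var}. The function
$\lambda\mapsto\lambda\bar u(\lambda)$ is nonnegative, increasing and concave,
and its derivative is $V_n(\lambda)$. For $\lambda''>\lambda$, we thus have
\[
\bar u(\lambda'')-\frac{\lambda}{\lambda''}\,\bar u(\lambda)\le V_n(\lambda)\le\bar u(\lambda).
\]
Given $\eps$, take $\beta$ from Lemma~\ref{lem:regular}(ii) and
$\lambda''=\lambda(M/(1+\beta))$. Then
$\Gamma/(1+\eps)\le\N_\infty(\lambda'')/n\le\Gamma$ and
$\lambda/\lambda''\le e^{-\beta M/2}$. Proposition~\ref{prop:ubar} applies to
both $\lambda$ and $\lambda''$. As $\Gamma=o(M)$, it shows that the subtracted
term is negligible. Since $\eps$ is arbitrary, \eqref{eq:var} follows from
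\eqref{eq:ubar} and \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Choose $\alpha>0$ strictly between $\frac2{d+1}$ and the limit in the
hypothesis. The function $\N_\infty$ is continuous and decreasing with range
$(0,\infty)$. There is thus $\lambda_n^*$ with
$\N_\infty(\lambda_n^*)=\alpha n\ln n$, and this sequence satisfies
\eqref{eq:regime} by Lemma~\ref{lem:order}. By \eqref{eq:var} and monotonicity,
$V_n(\lambda_n)\le V_n(\lambda_n^*)\to0$ in case (i), and
$V_n(\lambda_n)\ge V_n(\lambda_n^*)\to\infty$ in case (ii). The latter
proves (ii).

For $f_0\in\Hk$, the squared bias is
\[
\big\|\lambda_n(\lambda_n+L_k^D)^{-1}f_0\big\|_{L^2(P)}^2
\le\|f_0\|_k^2\,n\lambda_n\bar u(\lambda_n)\le\|f_0\|_k^2\,ns\,\bar u(s)
\]
for every fixed $s>0$ and all large $n$. By the law of large numbers,
$ns\,\bar u(s)$ converges to $s\N(s)$, which tends to zero with $s$. This
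proves (i).
\end{proof}

The two applications rest on a comparison of the Gaussian kernel with
polynomials. Fix $\beta\in(0,1]$, and put $\lambda^+:=\lambda((1+\beta)m)$ and
$\lambda^-:=\lambda(m/(1+\beta))$. For large $m$, the bounds \eqref{eq:gauss}
give
\begin{equation}\label{eq:sandwich}
\lambda^+\|h\|_k^2\le e^{-m}\|h\|_{L^2(P)}^2\quad(h\in w\Pol_m),\qquad
\|f-f_m\|_\B^2\le e^{-m}\lambda^-\|f\|_k^2\quad(f\in\Hk).
\end{equation}
Let $K_x^w(m):=\sup_{h\in w\Pol_m}h(x)^2/\|h\|_{L^2(P)}^2$. By \eqref{eq:lev},
we have, uniformly on $\X$,
\begin{equation}\label{eq:Kw}
(1-o(1))\N_x(\lambda^-)\le K_x^w(m)\le(1+o(1))\N_x(\lambda^+).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Since $\gamma$ is arbitrary, we may assume that $\X$ is the unit ball. By
symmetry, \eqref{eq:Kw} and Lemma~\ref{lem:regular}, we have
$K_z^w(m)\sim\N_\infty(\lambda(m))$ for $|z|=1$. Let $h_j=wq_j$ be an
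$L^2(P)$-orthonormal basis of $w\Pol_m$, obtained by the Gram--Schmidt process
in order of degree. Then $K_x^w(m)=\sum_jh_j(x)^2$. The polynomial
$x\cdot\nabla q_j-(\deg q_j)q_j$ has lower degree than $q_j$, so
$\int h_j\,x\cdot\nabla h_j\,dP=\deg q_j+O(1)$. The divergence theorem gives
\[
d\,K_z^w(m)=\int\operatorname{div}\big(xK_x^w(m)\big)\,P(dx)
=2\sum_j\deg q_j+O(m^d)\sim\frac{2d\,m^{d+1}}{(d+1)!}.
\]
Hence $\N_\infty(\lambda(M))\sim2M^{d+1}/(d+1)!$. If $M\ln M=t\Lambda_n$ with
fixed $t>0$, then $M\sim t(d!\,n\ln n)^{1/(d+1)}$ and
$\N_\infty(\lambda(M))\sim t^{d+1}\frac2{d+1}n\ln n$. The monotonicity of
$\N_\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $u_x^{(m)}:=\sup_{q\in\Pol_m}q(x)^2/\sum_{i\le n}q(x_i)^2$. The two
quantities in question are $\sup_xu_x^{(m)}$ and $\int u_x^{(m)}P(dx)$. Fix
$\eps>0$. Choose a Gaussian kernel with $\gamma$ so small that $w$ is close to
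one on $\X$, and then choose $\beta$ small. By \eqref{eq:Kw} and
Lemma~\ref{lem:regular}(ii), we can achieve
$|\N_\infty(\lambda^\pm)-K(m)|\le\eps K(m)$ for large $m$. Both $\lambda^+$ and
$\lambda^-$ satisfy \eqref{eq:regime}.

For $h\in w\Pol_m$, the first bound in \eqref{eq:sandwich} gives
\[
h(x)^2\le u_x(\lambda^+)\Big(\sum_{i\le n}h(x_i)^2+ne^{-m}\|h\|_\X^2\Big).
\]
By Proposition~\ref{prop:upper}, we have $ne^{-m}\sup_xu_x(\lambda^+)\le1/2$
with probability tending to one. Taking the supremum over $x$ then shows that
$ne^{-m}\|h\|_\X^2\le\sum_ih(x_i)^2$. Hence $u_x^{(m)}\le Cu_x(\lambda^+)$. The
second bound in \eqref{eq:sandwich} gives
$u_x(\lambda^-)\le Cu_x^{(m)}+2e^{-m}$. As $\eps$ is arbitrary, both assertions
follow from Proposition~\ref{prop:ubar}, applied to $\lambda^\pm$, and from
\eqref{eq:scales}.
\end{proof}

\end{document}
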